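# THE CHANNEL COST OF COPY INVARIANCE IN EVIDENCE FUSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A fusion layer can ignore copied evidence in two ways. Each feature channel can discard its own repeated values, as max pooling does, or all channels can share one multiplicity correction, as Quotient-Set Evidence Fusion does. We ask how many channels each design needs in order to lose no evidence. For up to $n$ distinct units with $k$ degrees of freedom each, separate correction needs exactly $(n-1)(k-1)+1$ channels when $n\ge4$ and $k\ge3$, and exactly one more when $n=3$ or $k=2$. This minimum ranges over all continuous encoders and all channel pooling functions. Shared correction needs at most $2k-\lfloor k/n\rfloor$ channels. When $n$ is a power of two, no continuous encoder improves on this by more than three. When $n\ge4k-2$, exactly $2k$ channels are needed among encoders that are continuously differentiable on some open set. Sharing one count per unit therefore reduces the required width by a factor of order $n$.

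## 1 INTRODUCTION

A model that reads several images or retrieved pages should give the same answer when one of them is copied. It should also notice when a new one arrives. Quotient-Set Evidence Fusion (QSEF; Anonymous, 2027) pursues both aims by comparing all pairs of units, estimating a multiplicity $m_i$ for each, and dividing that unit's contribution to every channel by $m_i$.

Copy invariance is available more cheaply. Max pooling (Qi et al., 2017) achieves it with no relation head and no communication between channels. In the QSEF experiments it shows no drift under duplication, but makes the poorest use of complementary evidence. That weakness might belong only to the maximum. A channel could instead keep its several largest distinct values, or all of them, and remain invariant.

We ask whether any such channel-by-channel rule can match a shared correction, and we measure the answer by the encoder width needed to retain the evidence set. The difficulty is that a single channel cannot distinguish a copy from two different units that happen to agree there.

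We make three contributions:

- **The exact cost of separate correction.** We determine the minimum width for every $n\ge3$ and $k\ge2$. It grows like $nk$ (Theorem 2).
- **A bounded cost for shared correction.** Polynomial encoders of width at most $2k$ suffice for every fixed $n$. For $n\ge4k-2$, no encoder with a smooth patch can be narrower (Theorem 3).
- **A lower bound without smoothness.** For powers of two, the cost of shared correction is $(2-1/n)k$ up to an absolute additive constant (Theorem 4).

## 2 RELATED WORK

**Projections and sorted features.** Recovering finite sets from linear projections goes back to Rényi (1952); see also Matoušek et al. (2008). For sorted linear features of $n$-point multisets in $\mathbb R^k$, Dym et al. (2025) show that $n(k-1)+1$ channels suffice and that order $k\log n$ are necessary. Lester & Sørensen (2026) also study this linear problem. Syed et al. (2026) use Borsuk–Ulam arguments to bound the latent dimension of sum and Janossy pooling. Our bounds allow nonlinear encoders and any number of statistics per channel.

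**Separable codes.** Over a finite alphabet, recovering a small set from its coordinatewise value sets defines a separable code (Cheng & Miao, 2011). For $n\ge3$, the largest codes of length $d$ over $q$ letters have size between orders $q^{d/(n-1)}$ and $q^{\lceil d/(n-1)\rceil}$ (Blackburn, 2015). Theorem 2 is a continuous counterpart with an exact threshold. We borrow two ideas from this literature: hiding one word behind others block by block (Staddon et al., 2001), and limiting pairwise agreements before counting collisions (Blackburn, 2015). The counting arguments themselves do not apply to a continuum.

**Superposition.** Kolmogorov (1957) gives $2k+1$ continuous channels through which every continuous function on the cube is additive. Their marginals determine every measure, so $2k+1$ channels suffice under shared correction. Sternfeld (1985) shows that $2k$ channels cannot give such a superposition when $k\ge2$. His theorem does not supply two finite sets with equal marginals, which our lower bounds require. Our use of coordinate projections with interior follows that tradition.

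## 3 METHOD

### 3.1 OVERVIEW AND TASK SETTING

Fix a question, and model the relevant content of a unit as a point of $Q=[-1,1]^k$, with $k\ge2$. A *presentation* is a finite list $(x_1,\dots,x_N)$ in $Q$. Its *evidence set* $X=\{x_1,\dots,x_N\}$ satisfies $1\le|X|\le n$, while $N$ is unrestricted.

An *encoder of width $d$* is a continuous map $h=(h_1,\dots,h_d):Q\to\mathbb R^d$. It may depend on the question. Its coordinates are *channels*, and $h_S$ collects the channels in $S$. Each channel is pooled into arbitrarily many numbers, and an arbitrary decoder reads all the results.

### 3.2 TWO ROUTES TO COPY INVARIANCE

**Separate correction.** Channel $j$ is pooled by a function of $(h_j(x_1),\dots,h_j(x_N))$ that ignores reordering and copying. Every such list arises by copying and reordering a list with one unit per value. The pooled result therefore depends only on the set $h_j(X)$, and the most informative rule returns that set.

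Let $d_{\rm sep}(n,k)$ be the least width for which some encoder makes
$$X\longmapsto\big(h_1(X),\dots,h_d(X)\big)\tag{1}$$
injective on evidence sets.

**Shared correction.** Every channel also receives the exact multiplicities $m_i=|\{l:x_l=x_i\}|$ and is pooled through its corrected histogram
$$\mu_j(X)=\sum_{i=1}^N m_i^{-1}\delta_{h_j(x_i)}=\sum_{x\in X}\delta_{h_j(x)}.\tag{2}$$
With ideal affinities, each scalar numerator and denominator in QSEF's attention is an integral against such a histogram. Let $d_{\rm sh}(n,k)$ be the least width for which some encoder makes $X\mapsto(\mu_1(X),\dots,\mu_d(X))$ injective on evidence sets.

Two distinct evidence sets form a *set collision* if they agree under (1). They form a *histogram collision* if they agree under (2) for every $j$.

### 3.3 AN ENCODER WITH FEW COINCIDENCES

Both upper bounds come from one construction. For finite $Z\subset Q$, count its coincidences by
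$$\operatorname{co}(Z)=\sum_{j=1}^d\big(|Z|-|h_j(Z)|\big).$$

**Proposition 1 (Few coincidences).** *For all $d$ and $P$, there is a polynomial encoder of width $d$ such that $\operatorname{co}(Z)<(|Z|-1)k$ whenever $2\le|Z|\le P$.*

General position alone permits $|Z|k$ coincidences. We gain the difference by magnifying a small neighborhood of a suitable point (Appendix A.2).

### 3.4 THE COST OF SEPARATE CORRECTION

**Theorem 2 (Exact width).** *For $n\ge3$ and $k\ge2$,*
$$d_{\rm sep}(n,k)=\begin{cases}(n-1)(k-1)+1,& n\ge4\text{ and }k\ge3,\\ (n-1)(k-1)+2,& n=3\text{ or }k=2.\end{cases}$$
*A polynomial encoder attains the minimum.*

*Proof sketch.* On a suitable open set, every unit can be imitated in a block of $k-1$ channels by another unit. Shrinking this set repeatedly hides one unit behind $n-1$ others. In the two exceptional cases, a further collision replaces one unit by another. At the stated width, any collision would violate Proposition 1. Appendices A.3 and A.4 give the proof. □

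### 3.5 THE COST OF SHARED CORRECTION

**Theorem 3 (Saturation at $2k$).** *For every $n$, a polynomial encoder of width $2k-\lfloor k/n\rfloor$ has no histogram collision. If $n\ge4k-2$, every encoder of width at most $2k-1$ that is $C^1$ on some nonempty open set has one.*

*Proof sketch.* A histogram collision pairs up values in every channel, which Proposition 1 forbids. Below width $2k$, there are two motions that together preserve all channels but one. We run two closed paths of alternating motions in step, so that the remaining channel cancels as well. Appendices A.3 and A.5 give the proof. □

The smoothness hypothesis covers finite networks built from affine maps, ReLU, GELU and softmax. The next result assumes only continuity and also covers small $n$.

**Theorem 4 (Lower bound for continuous encoders).** *If $n\ge2$ is a power of two, then*
$$\Big(2-\frac1n\Big)k-3\;<\;d_{\rm sh}(n,k)\;\le\;\Big\lceil\Big(2-\frac1n\Big)k\Big\rceil .$$
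*For every $n\ge2$, we have $d_{\rm sh}(n,k)>2k-2k/n-3$.*

*Proof sketch.* Index $2n$ distinct points by a binary vector space, and require each channel to be periodic in some direction. An algebraic lemma selects directions for which a Borsuk–Ulam obstruction forces a solution. It also ensures that all these directions exchange the same two halves of the space. Those halves collide. Appendices A.6 and A.7 give the proof. □

## 4 CONSEQUENCES

We consider two questions. All numbers below are evaluations of the theorems.

### 4.1 Q1. HOW MUCH WIDTH DOES SHARING SAVE?

For large $k$ and $n$, the ratio of the two widths is about $n/2$ (Table 1). QSEF uses width 512 and at most 12 original units. In our model, those parameters allow at most $k=47$ degrees of freedom under separate correction, and at least $k=267$ under shared correction.

Table 1: **Minimum width for $k=64$.**

| Distinct units $n$ | Separate | Shared |
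|---|---|---|
| 4 | 190 | 110–112 |
| 8 | 442 | 118–120 |
| 16 | 946 | 122–124 |
| 256 | 16,066 | 125–128 (128 with a $C^1$ patch) |

### 4.2 Q2. WHAT DO THE BOUNDS LEAVE OPEN?

The results concern exact copies, exact arithmetic and recovery of the whole evidence set. They count encoder channels, not pooled outputs. They do not bound conditioning or the accuracy of a trained model.

For shared correction, an additive gap remains for general continuous encoders. When $n$ is not a power of two, we determine the saving $2k-d_{\rm sh}$ only up to a factor of two and an additive constant.

## 5 CONCLUSION

No improvement to the pooling function lets separate correction match shared correction. A lossless encoder whose channels discard their own repeats needs width of order $nk$. Once the channels share exact multiplicities, $2k$ suffice. This gives a representational reason to compare whole units before pooling, even where copy invariance alone could be obtained without doing so.

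## A PROOFS

### A.1 DIMENSION-THEORETIC TOOLS

We use invariance of domain and the following standard facts.

- A closed $\ell$-ball has topological dimension $\ell$. Any subset of $\mathbb R^d$ whose points each have at most $\ell-1$ rational coordinates has dimension at most $\ell-1$ (Hurewicz & Wallman, 1941).
- For a semialgebraic map, the set $B_s$ of points with $s$-dimensional fiber is semialgebraic, and its preimage has dimension $\dim B_s+s$. A nonempty semialgebraic set $F$ satisfies $\dim(\overline F\setminus F)<\dim F$ (van den Dries, 1998, Chapter 4).

The next lemma is a form of Nöbeling's classical projection theorem.

**Lemma 5 (A projection with interior).** *Let $U\subset\mathbb R^\ell$ be nonempty and open, and let $g:U\to\mathbb R^d$ be continuous and injective. Then $g_S(U)$ contains an open box for some set $S$ of $\ell$ coordinates. In particular, $d\ge\ell$.*

*Proof.* Let $K$ be the image of a closed ball in $U$, so that $\dim K=\ell$. Suppose no such $S$ exists. Then every projection $K_S$ with $|S|=\ell$ is compact and nowhere dense. By Baire's theorem, some $z\in\mathbb R^d$ satisfies $z_S\notin K_S-q$ for all these $S$ and all $q\in\mathbb Q^S$. Every point of $K-z$ then has at most $\ell-1$ rational coordinates, contradicting $\dim K=\ell$. □

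### A.2 PROOF OF PROPOSITION 1

Let $\mathcal H$ be the space of polynomial maps $\mathbb R^k\to\mathbb R^d$ of degree at most $P-1$. For $2\le p\le P$, a *pattern* $\pi$ is a list of partitions $\pi_1,\dots,\pi_d$ of $\{1,\dots,p\}$. Writing $|\pi_j|$ for the number of blocks, call $\pi$ *forbidden* if
$$\sum_j(p-|\pi_j|)\ge(p-1)k.$$
Let $F_\pi(g)$ be the set of tuples $(z_1,\dots,z_p)$ of distinct points of $\mathbb R^k$ such that, for every $j$, the value $g_j(z_i)$ is constant on each block of $\pi_j$.

Polynomials of degree at most $P-1$ take arbitrary values at $p$ distinct points. For a fixed tuple, membership in $F_\pi(g)$ therefore imposes $\sum_j(p-|\pi_j|)$ independent linear conditions on $g$. For forbidden $\pi$, this gives
$$\dim\{(g,z):z\in F_\pi(g)\}\le\dim\mathcal H+pk-(p-1)k=\dim\mathcal H+k.$$
Hence $\dim F_\pi(g)\le k$ outside a lower-dimensional subset of $\mathcal H$. Fix one $g$ for which this holds for all of the finitely many forbidden patterns.

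A constant tuple $(x,\dots,x)$ never lies in $F_\pi(g)$. If it lies in the closure, it belongs to $\overline{F_\pi(g)}\setminus F_\pi(g)$, which has dimension less than $k$. The constant tuples form a set of dimension $k$. Thus some $(x_0,\dots,x_0)$ avoids all these closures, with the same $x_0$ for every $p$.

For small $\varepsilon>0$, no forbidden pattern occurs within $x_0+\varepsilon Q$. The encoder $h(x)=g(x_0+\varepsilon x)$ has the required property. □

### A.3 THE UPPER BOUNDS

Take $h$ from Proposition 1 with $P=2n$.

**Shared correction.** Let $d=2k-\lfloor k/n\rfloor$, and suppose $X,Y$ form a histogram collision. Put $Z=X\triangle Y$ and $p=|Z|\le2n$. After canceling common points, every value of every channel on $Z$ occurs at least twice. Thus $p\ge2$ and
$$\operatorname{co}(Z)\ge\frac{dp}2\ge pk-\frac{pk}{2n}\ge(p-1)k,$$
a contradiction. This proves the upper bounds in Theorems 3 and 4.

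**Separate correction.** Put $\kappa=k-1$ and $d=(n-1)\kappa+1+\eta$, where $\eta=1$ if $n=3$ or $k=2$, and $\eta=0$ otherwise. By Proposition 1, two distinct points agree in at most $\kappa$ channels.

Suppose $X,Y$ form a set collision, with $a\in X\setminus Y$. In each channel, $a$ agrees with a point of $Y$. Since $d>(n-1)\kappa$, this forces $|Y|=n$. Then $Y\not\subset X$, and the same argument gives $|X|=n$.

Let $p=|X\setminus Y|=|Y\setminus X|\ge1$ and $Z=X\cup Y$, so that $|Z|=n+p$. Because $h_j(Z)=h_j(X)$, each channel contributes at least $p$ to $\operatorname{co}(Z)$.

The point $a$ agrees with points of $Y\setminus X$ in at most $p\kappa$ channels. In every other channel it agrees with a point of $X\cap Y$. There $|h_j(X)|\le n-1$, and the contribution is at least $p+1$. Therefore
$$\begin{aligned}\operatorname{co}(Z)-(|Z|-1)k&\ge(p+1)d-p\kappa-(n+p-1)(\kappa+1)\\&=p(n-3)\kappa-(n-2)+(p+1)\eta.\end{aligned}$$
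If $\eta=0$, the last expression is at least $2(n-3)-(n-2)=n-4\ge0$. If $\eta=1$, it is at least $(n-3)-(n-2)+2>0$. Both cases contradict Proposition 1. □

### A.4 THE LOWER BOUND IN THEOREM 2

A nonempty set $B\subset Q$ *hides* $y\notin B$ in the channels $J$ if $h_j(y)\in h_j(B)$ for all $j\in J$. If $|B|\le n-1$ and $B$ hides $y$ in all channels, then $B$ and $B\cup\{y\}$ form a set collision.

**Lemma 6 (Hiding a unit).** *Let $t\ge1$ and $|J|\le t(k-1)$. Every nonempty open $U\subset\operatorname{int}Q$ contains a point hidden in $J$ by at most $t$ points.*

*Proof.* We use induction on $t$. If $h_J$ is not injective on $U$, one point suffices. By Lemma 5, this covers $t=1$.

Otherwise Lemma 5 gives $S\subset J$ with $|S|=k$ and an open box $O\subset h_S(U)$. Choose $s\in S$, and set
$$U'=U\cap h_S^{-1}(O),\qquad J'=J\setminus(S\setminus\{s\}).$$
Then $U'$ is nonempty and open, and $|J'|\le(t-1)(k-1)$. By induction, some $y\in U'$ is hidden in $J'$ by at most $t-1$ points. Since $h_S(y)\in O$, there is an $x\in U$ for which $h_S(x)$ differs from $h_S(y)$ exactly in coordinate $s$. Then $x\ne y$, and adding $x$ hides $y$ in $J$. □

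Taking $t=n-1$ gives $d_{\rm sep}\ge(n-1)(k-1)+1$. It remains to exclude this width in the two exceptional cases.

**The case $n=3$, $d=2k-1$.** We may assume that $h$ is injective, since otherwise two singletons collide. Lemma 5 gives $k$ channels $S$ and an open box $O\subset h_S(\operatorname{int}Q)$. The other $k-1$ channels are not jointly injective on $\operatorname{int}Q\cap h_S^{-1}(O)$, so they agree at two points $a\ne b$ of this set. Let $D\subset S$ be the nonempty set of channels in which $a$ and $b$ differ, and pick $s\in D$.

If $D=\{s\}$, use the box and $k\ge2$ to choose $c\ne a$ with $h_s(c)=h_s(a)$. Then $\{b,c\}$ hides $a$ in all channels.

If $|D|\ge2$, exchange coordinate $s$ between $h_S(a)$ and $h_S(b)$. The resulting vectors lie in $O$ and differ from both originals, so they have preimages $c,c'\notin\{a,b\}$. In each channel $j\in S$, both $\{a,c,c'\}$ and $\{b,c,c'\}$ have value set $\{h_j(a),h_j(b)\}$. In the other channels, $a$ and $b$ agree. These two sets therefore collide.

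**The case $k=2$, $d=n$.** Suppose $y$ is the only point with its value in channel $j$. Since $Q\setminus\{y\}$ is connected, $y$ is the unique maximizer or the unique minimizer of $h_j$. Remove these finitely many points from $\operatorname{int}Q$, and call the remainder $U$. Each point of $U$ can be hidden in any one channel by one point.

If distinct $a,b\in U$ agree in two channels, then $b$ and at most $n-2$ further points hide $a$. We may therefore assume that every pair of channels is injective on $U$. By invariance of domain, each pair has open image.

Fix $x_0\in U$. By Lemma 5, there are $a\ne b$ arbitrarily close to $x_0$ with $h_n(a)=h_n(b)$. They differ in every other channel. Let $\sigma$ cyclically permute $\{1,\dots,n-1\}$; it has no fixed point because $n\ge3$. When $a,b$ are close enough to $x_0$, openness gives points $c_i\in U$ with
$$h_i(c_i)=h_i(a),\qquad h_{\sigma(i)}(c_i)=h_{\sigma(i)}(b),\qquad 1\le i\le n-1.$$
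No $c_i$ equals $a$ or $b$. The set $C=\{c_1,\dots,c_{n-1}\}$ hides both points in the first $n-1$ channels, so $C\cup\{a\}$ and $C\cup\{b\}$ collide. □

### A.5 THE LOWER BOUND IN THEOREM 3

The alternating paths below resemble the closure figures of classical web geometry. Let $d\le2k-1$.

**Step 1: two motions.** Rank is lower semicontinuous, so we can shrink the $C^1$ region until every subfamily of the gradients $\nabla h_j$ has constant rank. If the full rank is below $k$, the constant rank theorem shows that $h$ is not injective, and we are done.

Otherwise, choose $k$ channels $S$ with independent gradients, and let $T$ be the rest. Then $|T|\le k-1$. Take a maximal independent subfamily $T_0\subset T$ and extend it, using channels of $S$, to an independent family $S'$ of size $k$. Since $|T_0|<k$, there is a channel $f\in S\cap S'$.

Near a point $a$, both $h_S$ and $h_{S'}$ are coordinate charts. Let $\phi_t(x)$ be obtained from $x$ by setting coordinate $f$ to $t$ in the first chart. Define $\psi_t(x)$ likewise in the second. Both are continuous for $(x,t)$ near $(a,h_f(a))$, and both fix $x$ when $t=h_f(x)$.

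The motion $\phi$ preserves the channels in $S\setminus\{f\}$. The motion $\psi$ preserves those in $T_0$. It therefore preserves all of $T$, whose gradients lie in the span of the gradients from $T_0$.

**Step 2: two paths in step.** Put $t_0=h_f(a)$. Since $k\ge2$, there is a nearby $b\ne a$ with $h_f(b)=t_0$. For $t=(t_1,\dots,t_{2k-1})$, set $t_{2k}=t_0$, $a_0=a$, and
$$a_i=\begin{cases}\phi_{t_i}(a_{i-1}),&i\text{ odd},\\ \psi_{t_i}(a_{i-1}),&i\text{ even},\end{cases}\qquad 1\le i\le2k.$$
Define $b_i$ in the same way from $b_0=b$.

Restrict $t_1,\dots,t_{2k-1}$ to pairwise disjoint open intervals $I_1,\dots,I_{2k-1}$. Take these so close to $t_0$ that all the $a_i$ and all the $b_i$ are defined and stay in two fixed disjoint neighborhoods of $a$ and $b$.

The endpoints $a_{2k},b_{2k}$ have $f$-coordinate $t_0$, so together they are described by $2k-2$ coordinates. By Lemma 5, two different parameters $t,t'$ give the same endpoints. Write $a'_i,b'_i$ for the points obtained from $t'$.

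**Step 3: cancellation.** Define
$$\nu_t=\sum_{i=1}^{2k-1}(-1)^{i+1}(\delta_{a_i}-\delta_{b_i}).$$
Its image under $h_f$ vanishes because $h_f(a_i)=h_f(b_i)$. In the other channels, consecutive terms cancel and leave
$$(h_j)_*\nu_t=\begin{cases}\delta_{h_j(a)}-\delta_{h_j(b)},&j\in S\setminus\{f\},\\ \delta_{h_j(a_{2k})}-\delta_{h_j(b_{2k})},&j\in T.\end{cases}$$
Thus $\nu_t-\nu_{t'}$ has zero image in every channel. This measure equals $\sum_{x\in X}\delta_x-\sum_{y\in Y}\delta_y$, where, for $1\le i\le2k-1$,
$$X=\{a_i,b'_i:i\text{ odd}\}\cup\{a'_i,b_i:i\text{ even}\},\qquad Y=\{a'_i,b_i:i\text{ odd}\}\cup\{a_i,b'_i:i\text{ even}\}.$$
The disjoint intervals and neighborhoods ensure that each set has $4k-2$ distinct points. Choose $i$ with $t_i\ne t'_i$. Each set has exactly one point near $a$ whose $f$-value lies in $I_i$, and these two points differ. Hence $X\ne Y$. □

### A.6 AN ALGEBRAIC LEMMA

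Let $2n=2^r$ with $r\ge2$, and put $G=\mathbb F_2^r$. Identify the linear forms on $G$ with the linear elements of $R=\mathbb F_2[\alpha_1,\dots,\alpha_r]$, where $\alpha_i(g)=g_i$. For $0\ne\tau\in G$, define
$$e_\tau=\prod_{\lambda(\tau)=1}\lambda,$$
a polynomial of degree $n$. Call a product $e_{\tau_1}\cdots e_{\tau_d}$ *admissible* if the distinct vectors among the $\tau_j$ are linearly independent.

**Lemma 7 (Admissible products).** *Every homogeneous polynomial of degree at least $nd+n-r$ lies in the ideal generated by the admissible products of $d$ factors.*

The degree bound in Step 1 is a special case of Hai (2021, Theorem 1.2). Step 3 is the broken-circuit reduction (Proudfoot & Speyer, 2006). We include both arguments.

*Proof.* **Step 1: arbitrary products.** We first show that a product $P$ of at least $2n-r$ nonzero linear forms lies in the ideal generated by the $e_\tau$. Use downward induction on the number of its distinct factors.

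If the nonzero forms absent from $P$ do not span the dual space, they all vanish at some $\tau\ne0$. Then $e_\tau$ divides $P$. Otherwise $P$ has at most $2n-1-r$ distinct factors, so one of them repeats. Write one copy of that factor as a sum of absent forms. Each resulting product has more distinct factors, which completes the induction.

Every homogeneous polynomial of degree at least $2n-r$ thus lies in this ideal. Applying this $d$ times, first to the given polynomial and then to its coefficients, expresses it as a combination of products of $d$ factors $e_\tau$.

**Step 2: additive reciprocals.** For a space $H$ of linear forms, the polynomial $L_H(z)=\prod_{\lambda\in H}(z+\lambda)$ is additive in $z$. This follows by induction from $L_0(z)=z$ and
$$L_{H\oplus\langle\lambda\rangle}(z)=L_H(z)^2+L_H(\lambda)L_H(z).$$
Given distinct nonzero $\sigma,\tau$, let $H$ consist of the forms vanishing on both, and write $L=L_H$. Choose $\beta,\gamma$ with $\beta(\sigma)=\gamma(\tau)=1$ and $\beta(\tau)=\gamma(\sigma)=0$. Then
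$$e_\sigma=L(\beta)L(\beta+\gamma),\qquad e_\tau=L(\gamma)L(\beta+\gamma),\qquad e_{\sigma+\tau}=L(\beta)L(\gamma).$$
It follows that $1/e_\sigma+1/e_\tau=1/e_{\sigma+\tau}$. Hence the map $\tau\mapsto1/e_\tau$, extended by $0\mapsto0$, is additive.

**Step 3: admissibility.** Number the nonzero vectors of $G$. An inadmissible product contains factors indexed by a nonempty set $D$ of distinct vectors with sum zero. Let $\tau_0$ be the lowest-numbered element of $D$. Step 2 gives
$$1=\sum_{\tau\in D\setminus\{\tau_0\}}e_{\tau_0}/e_\tau .$$
Multiplying by this identity rewrites the product as a sum of products of $d$ factors, each with a smaller total of assigned numbers. Repeating this must terminate, and it does so at admissible products. □

### A.7 THE LOWER BOUND IN THEOREM 4

We first show that every continuous encoder has a histogram collision whenever
$$2\le r\le k\qquad\text{and}\qquad nd+n-r\le(2n-1)(k-1).\tag{3}$$
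We use the index method of Fadell & Husseini (1988). The configurations are the iterated antipodal pairs used by Hung (1990), written in Fourier coordinates. The polynomial $\omega$ below appears in Hai (2021).

**Step 1: the obstruction.** Let $\mathbb R_\lambda$ be the line on which $g\in G$ acts by $(-1)^{\lambda(g)}$. Put
$$\Lambda_i=\alpha_i+\operatorname{span}(\alpha_1,\dots,\alpha_{i-1}),\qquad v_i=\prod_{\lambda\in\Lambda_i}\lambda .$$
Let $M$ be the product, over $1\le i\le r$, of the unit spheres of $\bigoplus_{\lambda\in\Lambda_i}(\mathbb R_\lambda)^k$.

With $\mathbb F_2$ coefficients, the equivariant cohomology of a point is $R$. The Euler class of a sum of lines $\mathbb R_\lambda$ is the product of their forms, so the $i$th sphere has Euler class $v_i^k$. This polynomial is monic in $\alpha_i$, a variable absent from $v_1,\dots,v_{i-1}$. It is therefore a nonzerodivisor modulo $v_1^k,\dots,v_{i-1}^k$. Applying the Gysin sequence one sphere at a time gives
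$$H_G^*(M)=R/\mathcal J,\qquad\mathcal J=(v_1^k,\dots,v_r^k).$$
A nowhere-zero section forces an Euler class to vanish. Consequently, a continuous equivariant map $M\to\bigoplus_l\mathbb R_{\lambda_l}$ has a zero whenever $\prod_l\lambda_l\notin\mathcal J$.

Order monomials lexicographically with $\alpha_r>\dots>\alpha_1$. The generators of $\mathcal J$ have pairwise coprime leading monomials $\alpha_i^{k2^{i-1}}$, so they form a Gröbner basis. The polynomial
$$\omega=\prod_{i=1}^r v_i^k/\alpha_i$$
has leading monomial $\prod_i\alpha_i^{k2^{i-1}-1}$, which is divisible by none of them. Hence $\omega\notin\mathcal J$.

**Step 2: the periods.** Let
$$\theta=\prod_{i=1}^r\prod_{l<i}v_l=\prod_{l=1}^r v_l^{\,r-l}.$$
Because $r\le k$, the polynomial $\theta$ divides $\omega$. Their degrees are $2n-1-r$ and $(2n-1)k-r$, so $\omega/\theta$ has degree $(2n-1)(k-1)$. By (3) and Lemma 7, it is a combination of admissible products. Since $\omega\notin\mathcal J$, some admissible product satisfies
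$$\theta\,e_{\tau_1}\cdots e_{\tau_d}\notin\mathcal J.\tag{4}$$

**Step 3: the equations.** A point of $M$ is a family $w=(w_\lambda)_{\lambda\ne0}$ of vectors in $\mathbb R^k$. Define
$$u_i(g)=\sum_{\lambda\in\Lambda_i}(-1)^{\lambda(g)}w_\lambda,\qquad x(g)=\sum_{i=1}^r\varepsilon^iu_i(g).$$
Choose $0<\varepsilon<1/2$ so small that $x(g)\in Q$ for all $w$ and $g$.

The action of $G$ on $w$ translates the argument $g$. Hence the Fourier coefficient at $\lambda$ of either $g\mapsto\|u_i(g)\|^2$ or $g\mapsto h_j(x(g))$ is a continuous equivariant map $M\to\mathbb R_\lambda$. Collect the following coefficients:

- for each $i$, those of $\|u_i\|^2$ at the nonzero $\lambda\in\operatorname{span}(\alpha_1,\dots,\alpha_{i-1})$;
- for each $j$, those of $h_j\circ x$ at the $\lambda$ with $\lambda(\tau_j)=1$.

The product of all these forms is the polynomial in (4). By Step 1, the coefficients vanish simultaneously at some $w\in M$.

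**Step 4: the collision.** The function $\|u_i(g)\|^2$ depends only on $g_1,\dots,g_{i-1}$, so the first group of equations makes it constant. By Parseval's identity, the constant is one.

Suppose $g$ and $g'$ first differ in coordinate $i$. Then $u_l(g)=u_l(g')$ for $l<i$, while $u_i(g)=-u_i(g')$. Therefore
$$\|x(g)-x(g')\|\ge2\varepsilon^i-2\sum_{l>i}\varepsilon^l>0,$$
and the $2n$ points $x(g)$ are distinct.

The second group of equations gives $h_j(x(g+\tau_j))=h_j(x(g))$ for all $j$ and $g$. By admissibility, there is a linear form $\chi$ with $\chi(\tau_j)=1$ for every $j$. Set
$$X=\{x(g):\chi(g)=0\},\qquad Y=\{x(g):\chi(g)=1\}.$$
These are disjoint sets of size $n$. Translation by $\tau_j$ gives a bijection between them that preserves channel $j$. They form a histogram collision.

**Step 5: the stated bounds.** Suppose $d\le(2-1/n)k-3$. If $r\le k$, then
$$nd+n-r\le(2n-1)k-2n-r<(2n-1)(k-1),$$
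so (3) holds. If $r>k$, use $n_0=2^{k-1}<n$ in place of $n$, and $k$ in place of $r$. Since $d\le2k-3$,
$$n_0d+n_0-k\le n_0(2k-2)-k<(2n_0-1)(k-1),$$
so sets of size $n_0$ already collide. This proves the bound for powers of two.

Finally, $d_{\rm sh}(n,k)$ is nondecreasing in $n$. The largest power of two not exceeding $n$ is greater than $n/2$, which gives $d_{\rm sh}(n,k)>2k-2k/n-3$. □
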